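# Dimension-Free Online Rounding for Unrelated Machine Load Balancing, Optimal for Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online rounding problem that arises in unrelated machine load balancing with predictions, and strengthen the $O\big(\frac{\log\log m}{\log\log\log m}\big)$-competitive rounding theorem of Li and Xian (2021). First, we give an algorithm whose guarantee holds machine by machine and does not involve $m$. A machine exceeds $t$ times its own fractional makespan with probability at most $\exp(-t^{(1-\epsilon)t})$, and these bounds multiply over any set of machines. We prove a lower bound of $\exp(-t^t)$ for every algorithm. Second, we show that this one algorithm is within a constant factor of the best online rounding algorithm for every monotone symmetric norm of the loads. For the $\ell_q$ norm its ratio is $O\big(\frac{\log q}{\log\log q}\big)$, exponentially better than the ratio $\Theta\big(\frac{q}{\log q}\big)$ of independent rounding. Finally, we turn these ratios into competitive ratios for online load balancing with a short prediction.

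## 1. Introduction

A short prediction about the input can let an online algorithm escape worst-case lower bounds. Load balancing on $m$ unrelated machines is a basic example. Jobs arrive one at a time, each with its own processing time on each machine, and must be assigned irrevocably. Without predictions, the best competitive ratio is $\Theta(\log m)$ for the makespan (Azar et al., 1995; Aspnes et al., 1997) and $\Theta(q)$ for the $\ell_q$ norm of the loads (Awerbuch et al., 1995).

Lattanzi et al. (2020) proposed a two-step approach. Predicted machine weights produce a good fractional assignment online, and an online rounding algorithm makes it integral. They showed that randomized rounding must lose a factor of $\Omega\big(\frac{\log\log m}{\log\log\log m}\big)$ in the makespan. Li and Xian (2021) matched this bound and extended the first step to unrelated machines. Cohen and Panigrahi (2023; 2025) then extended the first step to many other objectives, including the $\ell_q$ norms. Their assignments are fractional.

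The rounding step is less well understood for these objectives. The theorem of Li and Xian is an all-or-nothing statement: with high probability, every machine is below one threshold that grows with $m$. It does not say how many machines come close to that threshold. Independent rounding has a guarantee for each machine, but its tails are only Poisson. It loses $\Theta(q/\log q)$ in the $\ell_q$ norm (Johnson et al., 1985), which cancels almost all the benefit of a prediction. To our knowledge, the better of these two bounds is the best one known for large $q$.

### 1.1. Our Results

**A tail bound free of $m$.** Let $T_i$ be the larger of the fractional load of machine $i$ and the largest job fractionally assigned to it. Under our algorithm, the probability that every machine $i$ of a set $S$ has load above $tT_i$ is at most
$$\exp\big(-|S|\,t^{(1-\epsilon)t}\big).$$
The exponent is optimal up to $\epsilon$. The rounding theorem of Li and Xian follows by a union bound. Their algorithm is told the fractional makespan, or else uses doubling under a bound on the ratio of processing times. Ours needs no advance information.

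**One algorithm for all symmetric norms.** For every monotone symmetric norm, the algorithm is within a constant factor of the best online rounding algorithm designed for that norm. For two standard families we determine the optimal ratio, including its leading constant. Here $\mathrm{Top}_k$ is the sum of the $k$ largest loads.

| Objective | Parameter $z$ | Independent rounding | Optimal ratio |
|---|---|---|---|
| $\ell_q$ | $\min\{q,\ln(em)\}$ | $\Theta(z/\log z)$ | $(1+o(1))\ln z/\ln\ln z$ |
| $\mathrm{Top}_k$ | $\ln(em/k)$ | $\Theta(z/\log z)$ | $(1+o(1))\ln z/\ln\ln z$ |

The makespan is the extreme case $z=\ln(em)$. There the order of the Li–Xian ratio was already optimal.

**Load balancing with predictions.** The upper bounds carry over to online load balancing with a prediction of $O(m\log m)$ bits and one scale parameter. For the $\ell_q$ norm we obtain an integral $O\big(\frac{\log q}{\log\log q}\big)$-competitive algorithm.

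### 1.2. Techniques and Related Work

Lattanzi et al. and Li and Xian first round at random, show that the failures form small connected components, and finish each component deterministically. This plan goes back to Beck (1991), and we follow it too. Our potential function is a mixture, in the sense of Robbins (1970), of the exponential potentials used by Li and Xian. Splitting machines into slots is an online version of an idea of Shmoys and Tardos (1993). Our hard instances follow the construction of Lattanzi et al.

Li and Xian sparsify the whole instance at a scale of about $\log m$, which is where $m$ enters their bound. Our new ingredient is to choose the scale locally. Each slot has a *rank* that rises when the slot is sampled too often. A job samples only slots of a single rank, and the number of samples grows as a tower in that rank. A slot of high rank can have many neighbors, but it is rare enough to pay for them. Component sizes then have exponential tails with constants independent of $m$. Tower-type sample sizes also appear in the parallel algorithm of Lenzen and Wattenhofer (2011).

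Doubly exponential tails are familiar from two-choice allocation with random jobs (Azar et al., 1999; see also Bansal et al., 2026) and from two-way online correlated selection (Gao et al., 2021). Huang et al. (2026) use correlated online choices to improve the competitive ratio for the sum of squared loads. Offline, every monotone symmetric norm has a constant-factor approximation (Chakrabarty and Swamy, 2019).

**Organization.** Section 2 states the results. Sections 3 and 4 describe and analyze the algorithm. Section 5 gives the hard instances, and Section 6 treats symmetric norms. The appendices prove a moment inequality and the result on predictions.

## 2. Preliminaries

### 2.1. Problem Definition and Notations

There is a set $M$ of $m$ machines and a finite sequence $J$ of jobs. When job $j$ arrives, it reveals processing times $p_{i,j}\in(0,\infty]$ and a probability vector $(x_{i,j})_{i\in M}$ supported on the machines with $p_{i,j}<\infty$. An *online rounding algorithm* must assign $j$ at once. As in earlier work on randomized rounding, the input does not depend on the algorithm's coins. Running times count arithmetic operations on reals, including $\exp$ and $\ln$.

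Let $L_i$ be the final load of machine $i$. Define
$$X_i=\sum_{j}p_{i,j}x_{i,j},\qquad T_i=\max\Big\{X_i,\ \max_{j:\,x_{i,j}>0}p_{i,j}\Big\}.$$
The fractional makespan is $\mathrm{mspn}(x)=\max_iT_i$. If $x$ is integral, then $T$ is its load vector.

A norm $f$ on $\mathbb R^M$ is *monotone symmetric* if it is invariant under permutations of the coordinates and is nondecreasing on nonnegative vectors. An algorithm has *ratio* $\alpha$ for $f$ if $\mathbb E f(L)\le\alpha f(T)$ on every input. Let $R(f)$ be the infimum of this ratio over all randomized online rounding algorithms, with no limit on running time. An input with one forced job shows $R(f)\ge1$.

For $z\ge1$, let $\Gamma(z)\ge1$ solve $\Gamma^\Gamma=z$. Thus $\Gamma(z)=(1+o(1))\ln z/\ln\ln z$. Throughout, $\epsilon\in(0,1/2]$ is a constant, and constants in upper bounds may depend on $\epsilon$ only.

We use one standard Chernoff bound: a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

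### 2.2. Formal Statements of Our Results

**Theorem 2.1 (Main theorem).** *There are a constant $t_0$ and an expected polynomial-time online rounding algorithm $\mathcal A_\epsilon$, given only $\epsilon$ in advance, such that on every input:*

*(a) For every $S\subseteq M$ and $t\ge t_0$,*
$$\Pr[L_i>tT_i\text{ for all }i\in S]\le\exp\big(-|S|\,t^{(1-\epsilon)t}\big).$$

*(b) Each job $j$ is assigned to each machine $i$ with probability at most $(1+\epsilon)x_{i,j}$.*

In particular, the makespan is $O(\Gamma(\ln(em/\eta)))\cdot\mathrm{mspn}(x)$ with probability at least $1-\eta$. Taking $\eta=1/\mathrm{poly}(m)$ recovers the theorem of Li and Xian. By (b), any nonnegative linear assignment cost grows by a factor of at most $1+\epsilon$ in expectation.

**Theorem 2.2.** *Let $h\ge2$ and $k\ge1$ be integers, and let $m\ge kh^h$. For every online rounding algorithm there are an input and a set $S$ of $k$ machines, each with $T_i=1$, such that*
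$$\Pr[L_i\ge h\text{ for all }i\in S]\ge\exp(-kh^h).$$

**Theorem 2.3.** *For every $m$ and every monotone symmetric norm $f$, the algorithm $\mathcal A_\epsilon$ has ratio $O(R(f))$ for $f$.*

**Theorem 2.4.** *Let $f=\ell_q$ with $q\in[1,\infty]$ and $z=\min\{q,\ln(em)\}$, or let $f=\mathrm{Top}_k$ with $z=\ln(em/k)$. Then $\mathcal A_\epsilon$ has ratio $\frac{\Gamma(z)}{1-\epsilon}+O(1)$ for $f$. Moreover, $R(f)=(1+o(1))\Gamma(z)$ as $z\to\infty$.*

The usual convex relaxation for the $\ell_q$ norm (Azar and Epstein, 2005) controls $\sum_jx_{i,j}p_{i,j}^q$ rather than the largest job in the support. Our algorithm rounds this relaxation too.

**Theorem 2.5.** *There is a constant $C$ such that under $\mathcal A_\epsilon$, for every machine $i$ and every real $q\ge1$,*
$$\mathbb E[L_i^q]\le(C\,\Gamma(q))^q\Big(X_i^q+\sum_jx_{i,j}p_{i,j}^q\Big).$$

**Corollary 2.6.** *For every load balancing instance and every monotone symmetric norm $f$, there is a prediction consisting of one real number and $O(m\log m)$ bits, independent of the arrival order, with which a fixed online algorithm achieves $\mathbb Ef(L)=O(R(f))\cdot\mathrm{OPT}_f$. For $f=\ell_q$ the competitive ratio is $O(\Gamma(q))$.*

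Our lower bounds concern rounding. They do not apply to arbitrary algorithms with predictions.

## 3. The Randomized Online Rounding Algorithm

Let $\delta=\epsilon/5$ and $\kappa=\delta^{-2}+1$.

### 3.1. Splitting Machines into Slots

A positive number $p$ has *class* $s\in\mathbb Z$ if $\delta^{1-s}<p\le\delta^{-s}$. Each machine keeps a sequence of *slots* for each class, and initially the first one is open.

When job $j$ arrives, each pair $(i,j)$ with $x_{i,j}>0$ is placed in the open slot of machine $i$ for the class of $p_{i,j}$. Once the $x$-values in a slot sum to at least $\delta^{-2}$, the slot is closed and the next one is opened.

We write $x_{v,j}=x_{i,j}$ if $(i,j)$ is placed in slot $v$, and $x_{v,j}=0$ otherwise. The slots depend only on the input, and
$$\sum_vx_{v,j}=1\quad\text{for every job }j,\qquad\sum_jx_{v,j}\le\kappa\quad\text{for every slot }v.\tag{1}$$
Giving a job to a slot means assigning it to that slot's machine.

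The first slots of two consecutive classes on the same machine are *twins*. A *counter* is either a single slot or a pair of twins. Each slot has at most two twins and lies in at most three counters. Let $\bar N_c$ be the total number of jobs given to the slots of counter $c$.

**Lemma 3.1.** *For every machine $i$ with $T_i>0$, the quantity $\frac{L_i}{(1+3\delta)T_i}$ is at most a convex combination of the numbers $\bar N_c$ over the counters $c$ of machine $i$. The coefficients depend only on the input.*

*Proof.* Let $\sigma$ be the class of $T_i$. No higher class is used on machine $i$. Sizes in classes $\sigma$ and $\sigma-1$ exceed $\delta^2T_i$, so their $x$-values sum to less than $\delta^{-2}$. Hence these two classes use only their first slots. These slots form one counter, to which we give weight $T_i$.

Give weight $\delta^{-s}$ to each nonempty slot of class $s\le\sigma-2$. A closed slot of class $s$ carries fractional load at least $\delta^{-s-1}$, so the closed slots have total weight at most $\delta X_i$. The open slots have total weight at most $\sum_{s\le\sigma-2}\delta^{-s}\le2\delta T_i$.

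The weights therefore sum to at most $(1+3\delta)T_i$. Each weight bounds the size of every job in its counter, so $L_i$ is at most the weighted sum of the $\bar N_c$. Normalizing the weights proves the lemma. □

### 3.2. Ranks and Sampling

Define sample sizes and thresholds by
$$d_0=1,\quad d_{\ell+1}=2^{d_\ell},\qquad\theta_0=1-\delta,\quad\theta_\ell=\delta2^{-\ell}\ \ (\ell\ge1).$$
Then $d_{\ell+1}\ge2d_\ell$, $\sum_{\ell\ge0}\theta_\ell=1$, and $1/\theta_\ell\le2^\ell/\delta\le d_\ell/\delta$.

For $\ell\ge1$, put $\lambda_\ell=2d_\ell^2/\delta$ and $a_\ell=4d_\ell^{1-K/2}$. Here $K$ is an integer constant large enough that
$$K\ge\frac{4\kappa}{\delta}\qquad\text{and}\qquad a_1+\kappa\sum_{\ell\ge1}\lambda_\ell^2a_\ell\le\delta.\tag{2}$$
Such a $K$ exists because $d_\ell\ge2^\ell$.

Every slot has a *rank*, initially $0$. Every counter $c$ stores two numbers $N_c$ and $Z_c$, initially $0$. Its potential is
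$$\phi_c=\int_0^\infty y^{N_c}e^{(1-y)Z_c}\,e^{-y}\,dy=\frac{e^{Z_c}\,N_c!}{(1+Z_c)^{N_c+1}},\tag{3}$$
which is initially $1$.

> **Algorithm 1** ($\mathcal A_\epsilon$, upon the arrival of job $j$)
>
> 1. Place the pairs $(i,j)$ in slots.
> 2. Let $\ell$ be the smallest integer such that the slots of current rank $\ell$ have total $x_{\cdot,j}$-value at least $\theta_\ell$. Call $\ell$ the *level* of $j$.
> 3. Draw $d_\ell$ slots independently from $x_{\cdot,j}$ conditioned on having rank $\ell$.
> 4. If $\ell=0$, give $j$ to the drawn slot.
> 5. If $\ell\ge1$, add to each $Z_c$ the fraction of the draws that lie in $c$. Give $j$ to a drawn slot $v$, and add $1$ to $N_c$ for each counter $c$ containing $v$. Choose $v$ to minimize the resulting sum of $\phi_c$ over the counters that contain a drawn slot.
> 6. Raise to rank $\ell+1$ every slot of rank $\ell$ that has now been drawn at least $K2^\ell d_\ell$ times by jobs of level $\ell$. Draws are counted with multiplicity.

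A level exists in Step 2 because the thresholds sum to $1$. Let $r_v$ be the final rank of slot $v$, and call $v$ *promoted* if $r_v\ge1$. For a counter $c$, let $r_c=\max_{v\in c}r_v$.

**Claim 3.2.** *At the end, every counter $c$ has $\bar N_c\le N_c+2K$ and $1+Z_c\le8K2^{r_c}$.*

*Proof.* A slot receives at most $K$ jobs of level $0$, and $N_c$ counts all the other jobs. At rank $\ell\ge1$, a slot is drawn at most $K2^\ell d_\ell+d_\ell$ times, and each draw adds $1/d_\ell$ to $Z_c$. Hence $Z_c\le2\sum_{\ell=1}^{r_c}2K2^\ell=8K(2^{r_c}-1)$. □

## 4. Analysis of the Algorithm

Let $G$ be the graph whose vertices are the promoted slots and the jobs of positive level. Each such job is adjacent to the slots it drew, all of which are promoted. Two promoted twins are also adjacent. We first bound the potential in each component of $G$, and then show that the components are small.

### 4.1. The Potential of a Component

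**Lemma 4.1.** *If a component of $G$ contains $b$ slots, then the counters that meet it have total final potential at most $3b$.*

*Proof.* Suppose that in Step 5 we gave $j$ to a uniformly random one of its draws. If a fraction $\zeta$ of the draws lie in $c$, then $Z_c$ grows by $\zeta$, and $N_c$ grows by one with probability $\zeta$. In expectation, the integrand in (3) is multiplied by
$$(1+(y-1)\zeta)\,e^{(1-y)\zeta}\le1.$$
So the minimizing choice does not increase the total potential of the affected counters.

Each counter meets at most one component, because promoted twins are adjacent. A job affects only counters that meet its own component. Therefore the total potential of the counters meeting a component never increases. There are at most $3b$ of them, and each starts at $1$. □

### 4.2. Components Are Small

For a triple $e=(j,\ell,v)$, let $D_e$ be the number of times $j$ draws $v$ if $j$ has level $\ell$, and let $D_e=0$ otherwise. Put $\mu_e=d_\ell x_{v,j}/\theta_\ell$. The next lemma accounts for all the adaptivity of the algorithm.

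**Lemma 4.2.** *Let $F$ be a finite set of triples. Let $Q$ be a finite set of slots, with an integer $r(v)\ge1$ for each $v\in Q$. Then*
$$\Pr\big[D_e\ge1\ \ \forall e\in F,\ \text{ and }\ r_v\ge r(v)\ \ \forall v\in Q\big]\le\prod_{e\in F}2\mu_e\prod_{v\in Q}d_{r(v)}^{-K/2}.$$

*Proof.* We first show that for nonnegative integers $k_e$, finitely many of them nonzero,
$$\mathbb E\prod_e\binom{D_e}{k_e}\le\prod_e\frac{\mu_e^{k_e}}{k_e!}.\tag{4}$$

Condition on the history before job $j$. This fixes its level $\ell$ and its sampling distribution $x'$, which satisfies $x'_v\le x_{v,j}/\theta_\ell$. Consider the factors of (4) that belong to $j$. Their product is zero if $k_{j,\ell',v}>0$ for some $\ell'\ne\ell$.

Otherwise write $k_v=k_{j,\ell,v}$ and $k=\sum_vk_v$. The counts are multinomial, so the product has conditional expectation
$$d_\ell(d_\ell-1)\cdots(d_\ell-k+1)\prod_v\frac{(x'_v)^{k_v}}{k_v!}\le\prod_v\frac{\mu_{j,\ell,v}^{k_v}}{k_v!}.$$
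Applying this from the last job to the first proves (4).

Each of the functions $1$, $D$, $2^D=\sum_k\binom Dk$ and $D2^D=\sum_k2k\binom Dk$ is a nonnegative combination of binomial coefficients. Take a product with one such function for each triple. By (4), its expectation is at most the product of the corresponding values $1$, $\mu$, $\exp(\mu)$ and $2\mu\exp(\mu)$.

Write $\ell_v=r(v)-1$. By Step 6, the indicator of the event in the lemma is at most
$$\prod_{e\in F}D_e\ \prod_{v\in Q}2^{\sum_jD_{j,\ell_v,v}-K2^{\ell_v}d_{\ell_v}}.$$
Its expectation is therefore at most $\prod_{e\in F}2\mu_e$ times one factor for each $v\in Q$. With $\ell=\ell_v$, that factor is
$$\exp\Big(\sum_j\mu_{j,\ell,v}\Big)2^{-K2^\ell d_\ell}\le2^{(2\kappa/\delta-K)2^\ell d_\ell}\le2^{-Kd_\ell/2}=d_{r(v)}^{-K/2},$$
where we used (1) and (2). □

For a finite set $U$ of slots, let $\Lambda(U)$ be the sum of $\log_2d_{r_v}$ over all slots $v$ in the components of $G$ that meet $U$. Each term is at least $1$, so $\Lambda(U)$ also bounds the number of these slots.

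**Lemma 4.3.** *For every fixed finite set $U$ of slots, $\mathbb E\,2^{\Lambda(U)}\le2^{|U|}$.*

*Proof.* A *witness tree* is a finite tree on distinct slots and jobs, rooted at a slot, with the following properties:

- Each edge joins a job to a slot, or joins two twins.
- Each vertex has a positive integer label.
- Each job has at least one child, and its children have labels at least as large as its own.

The *weight* of the tree is a product. It has a factor $d_r^{1-K/2}$ for each slot with label $r$, and a factor $\lambda_\ell x_{v,j}$ for each edge between a slot $v$ and a job $j$ with label $\ell$.

We claim that for every slot $v$ and every $\ell\ge1$, the witness trees rooted at $v$ with root label at least $\ell$ have total weight at most $a_\ell$. It suffices to prove this for trees of bounded height, by induction on the height. In the inductive step we drop the requirement that different subtrees be disjoint, which only increases the sum.

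Fix a job $j$ and a label $\ell'$. All the ways to attach $j$ below $v$ with this label, together with its descendants, have total weight at most
$$\lambda_{\ell'}x_{v,j}\Big(\prod_u(1+\lambda_{\ell'}x_{u,j}a_{\ell'})-1\Big)\le\lambda_{\ell'}x_{v,j}\big(e^{\lambda_{\ell'}a_{\ell'}}-1\big)\le2\lambda_{\ell'}^2a_{\ell'}x_{v,j}.$$
Here we used (1) and $\lambda_{\ell'}a_{\ell'}\le1$. The subtrees rooted at a given twin of $v$ have total weight at most $a_1$. So the choices of everything below $v$ have total weight at most
$$(1+a_1)^2\prod_{j,\ell'}\big(1+2\lambda_{\ell'}^2a_{\ell'}x_{v,j}\big)\le e^{2\delta}\le2,$$
by (1) and (2). Summing over the root label gives at most $2\sum_{r\ge\ell}d_r^{1-K/2}\le a_\ell$. The same bound covers trees with one vertex, so the claim follows.

Now consider an execution of the algorithm. For each component meeting $U$, choose a root in $U$ and a spanning tree, and delete the jobs that are leaves. Label slots by their final ranks and jobs by their levels. This gives a forest of disjoint witness trees with distinct roots in $U$. Moreover, $2^{\Lambda(U)}$ is the product of $d_r$ over its slot labels $r$.

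Fix any such forest. We have $2\mu_{j,\ell,v}\le\lambda_\ell x_{v,j}$. So by Lemma 4.2, the probability that this forest arises, multiplied by the product of its numbers $d_r$, is at most the product of the weights of its trees. Summing over all forests gives
$$\mathbb E\,2^{\Lambda(U)}\le(1+a_1)^{|U|}\le2^{|U|}.\qquad\square$$

### 4.3. Proof of Theorem 2.1

Let $g(t)=\max\{1,t\}^{(1-\delta)t}$. This function is convex and nondecreasing on $[0,\infty)$.

**Lemma 4.4.** *There is a constant $C_1$ such that every fixed set $\mathcal C$ of counters on distinct machines satisfies*
$$\mathbb E\exp\Big(\sum_{c\in\mathcal C}g(\bar N_c)\Big)\le C_1^{|\mathcal C|}.$$

*Proof.* We first show that for a constant $C_0$, every counter always satisfies
$$6\,g(N_c+2K)\le C_0+\phi_c+\log_2d_{r_c}.\tag{5}$$
Write $N=N_c$. The constant $C_0$ takes care of bounded $N$, so assume $N$ is large. The left side is then $N^{(1-\delta+o(1))N}$. There are two cases.

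- Suppose $8K2^{r_c}\le N^{\delta/2}$. By Claim 3.2 and (3), $\phi_c\ge N!/N^{\delta(N+1)/2}=N^{(1-\delta/2-o(1))N}$.
- Otherwise $r_c>\frac\delta2\log_2N-\log_2(8K)$. Then $\log_2d_{r_c}=d_{r_c-1}$ is a tower of twos of height $\Omega(\log N)$, which exceeds $N^N$.

This proves (5).

Let $U$ be the union of the counters in $\mathcal C$, so $|U|\le2|\mathcal C|$. A counter that meets no component has potential $1$. Lemma 4.1 therefore gives $\sum_{c\in\mathcal C}\phi_c\le|\mathcal C|+3\Lambda(U)$. The counters in $\mathcal C$ are disjoint, so also $\sum_{c\in\mathcal C}\log_2d_{r_c}\le\Lambda(U)$.

Summing (5) and using Claim 3.2, we get
$$\sum_{c\in\mathcal C}g(\bar N_c)\le\frac{C_0+1}6|\mathcal C|+\frac23\Lambda(U).$$
Since $e^{2/3}<2$, the lemma follows from Lemma 4.3. □

*Proof of Theorem 2.1.* For (a), a machine with $T_i=0$ receives no job, so we may assume $T_i>0$ on $S$. The function $e^g$ is convex and nondecreasing. By Lemma 3.1 and Jensen's inequality, $\exp g\big(\frac{L_i}{(1+3\delta)T_i}\big)$ is at most a fixed convex combination of the numbers $\exp g(\bar N_c)$ over the counters of machine $i$.

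Multiply these inequalities over $i\in S$, expand the product, and apply Lemma 4.4 to each term. This gives
$$\mathbb E\exp\Big(\sum_{i\in S}g\Big(\frac{L_i}{(1+3\delta)T_i}\Big)\Big)\le C_1^{|S|}.$$
By Markov's inequality, the probability in (a) is at most
$$\exp\Big(-|S|\Big(g\Big(\frac t{1+3\delta}\Big)-\ln C_1\Big)\Big).$$
Since $\frac{1-\delta}{1+3\delta}\ge1-4\delta>1-\epsilon$, we have $g\big(\frac t{1+3\delta}\big)-\ln C_1\ge t^{(1-\epsilon)t}$ for all $t$ above a constant $t_0$.

For (b), job $j$ can draw slot $v$ at level $\ell$ only if $v$ has rank $\ell$ when $j$ arrives. For $\ell\ge1$, this has probability at most $d_\ell^{-K/2}$ by Lemma 4.2. Given the history, the expected number of such draws is at most $d_\ell x_{v,j}/\theta_\ell$. So by (2), the expected number of times $j$ draws $v$ is at most
$$x_{v,j}\Big(\frac1{1-\delta}+\sum_{\ell\ge1}\lambda_\ell d_\ell^{-K/2}\Big)\le(1+3\delta)x_{v,j}.$$
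A job is always given to a slot it drew, which proves (b).

Summing over $v$ shows that each job makes at most $1+\epsilon$ draws in expectation. Slots and counters are created only when first used, so the expected running time is polynomial. □

## 5. Hard Instances for Online Rounding

Fix an integer $h\ge2$ and $h^h$ machines with positive weights $W_i$. An *$h$-tournament* on these machines is the following random input.

All machines start active, and there are $h$ rounds. In each round, the active machines are divided into sets of size $h$, and one job arrives for each set. It has $p_{i,j}=W_i$ and $x_{i,j}=1/h$ on that set, and $p_{i,j}=\infty$ elsewhere. One uniformly random member of each set, its *survivor*, stays active. The tournament *succeeds* if every job is assigned to the survivor of its set.

**Lemma 5.1.** *Release tournaments on disjoint sets of machines, one after another. Then $T_i\le W_i$ on these machines. Against any algorithm, the tournaments succeed independently, and an $h$-tournament succeeds with a probability $\pi_h\ge\exp(-h^h)$ that depends only on $h$. If it succeeds, its last survivor $i$ has $L_i=hW_i$.*

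*Proof.* Each round adds at most $W_i/h$ to $X_i$, so $T_i\le W_i$.

The survivor of a set affects only later rounds. We may therefore draw it just after that set's job is assigned. Given everything before, it equals the assigned machine with probability exactly $1/h$. There are $(h^h-1)/(h-1)$ jobs, and $\ln h\le h-1$, so
$$\pi_h=h^{-(h^h-1)/(h-1)}\ge\exp(-h^h).$$
On success, the last survivor receives a job in every round. □

*Proof of Theorem 2.2.* Release $k$ disjoint $h$-tournaments with unit weights. All of them succeed with probability at least $\exp(-kh^h)$. By averaging, the same holds for some fixed choice of survivors. Let $S$ consist of the $k$ last survivors. □

## 6. Online Rounding for Symmetric Norms

In this section, $\xi_i=L_i/T_i$ under $\mathcal A_\epsilon$, with $\xi_i=0$ if $T_i=0$.

### 6.1. Proof of Theorem 2.3

For integers $h\ge2$, let $s_h=\lceil16h\exp(h^h)\rceil$ and $\Delta_h=(2h)^hs_h$. For a vector $W_1\ge\dots\ge W_m\ge0$, let $u(W)$ be the vector with entries
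$$h\,W_{k\Delta_h}\qquad(h\ge2,\ k\ge1,\ k\Delta_h\le m),$$
padded with zeros. There are at most $m$ such entries, since $\sum_h1/\Delta_h\le1$. We show that $f(u(W))$ measures the unavoidable cost of rounding.

**Lemma 6.1.** *For every such $W$, we have $f(u(W))\le2R(f)f(W)$.*

*Proof.* Use only the machines $1,\dots,m'$ with $W_i>0$. For each $h\ge2$, reserve the machines whose index is an odd multiple of $2^{h-2}$. These sets are disjoint, and the $a$-th machine reserved for $h$ has index at most $2^ha$. Cut the machines reserved for $h$ into consecutive blocks of size $h^h$. Release an $h$-tournament with weights $W_i$ on every complete block.

Suppose $k\Delta_h\le m'$. Then the first $ks_h$ blocks for $h$ are complete, and their indices are at most $k\Delta_h$. Their expected number of successes is at least $16hk$. By the Chernoff bound, they have fewer than $k$ successes with probability at most $e^{-2hk}$.

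These probabilities sum to less than $1/2$ over $h\ge2$ and $k\ge1$. So with probability at least $1/2$, for every such pair $(h,k)$, the $k$-th successful $h$-tournament has a machine of load at least $hW_{k\Delta_h}$. These machines are distinct, and hence $f(L)\ge f(u(W))$.

On the other hand, an algorithm with ratio $\alpha$ has $\mathbb Ef(L)\le\alpha f(W)$, because $T\le W$ on every one of these inputs. Thus $f(u(W))\le2\alpha f(W)$. □

**Lemma 6.2.** *Number the machines so that $T_1\ge\dots\ge T_m$. Under $\mathcal A_\epsilon$, we have $\mathbb Ef(L)=O\big(f(T)+f(u(T))\big)$.*

*Proof.* Let $\gamma=\max\{4,t_0\}$. For $h\ge2$, let $A_h=\{i:\xi_i>\gamma h\}$. We have
$$(\gamma h)^{(1-\epsilon)\gamma h}\ge(4h)^{2h}\ge\ln(e4^h\Delta_h).$$
So Theorem 2.1(a) gives $\Pr[S\subseteq A_h]\le(e4^h\Delta_h)^{-|S|}$ for every $S$.

Call $h$ *bad* if, for some $k\ge1$, the set $A_h$ has $k$ members of index at most $k\Delta_h$. By a union bound,
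$$\Pr[h\text{ is bad}]\le\sum_{k\ge1}\binom{k\Delta_h}{k}(e4^h\Delta_h)^{-k}\le\sum_{k\ge1}4^{-hk}\le2\cdot4^{-h}.$$

A machine in the layer $A_h\setminus A_{h+1}$ has $L_i\le2\gamma hT_i$. We split $L$ into three parts.

- The machines outside $A_2$ contribute at most $2\gamma f(T)$.
- Each bad layer $h$ contributes at most $2\gamma hf(T)$.
- In any other layer $h$, the $k$-th machine has index above $k\Delta_h$, and so has load at most $2\gamma hT_{k\Delta_h}$. By symmetry and monotonicity, these layers together contribute at most $2\gamma f(u(T))$.

Apply the triangle inequality and take expectations. The lemma follows because $\sum_hh4^{-h}$ converges. □

Lemmas 6.1 and 6.2, together with $R(f)\ge1$, prove Theorem 2.3. They also give a formula for the optimal ratio:
$$R(f)=\Theta\Big(1+\sup_{W\ne0}\frac{f(u(W))}{f(W)}\Big).$$

### 6.2. Proof of Theorem 2.4

*Upper bound.* Let $t=\max\{t_0,\,3,\,\Gamma(z)/(1-\epsilon)\}$. Then $t^{(1-\epsilon)t}\ge z$, and this expression at least doubles whenever $t$ grows by one. So for all integers $a\ge0$,
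$$\Pr[\xi_i>t+a]\le\exp(-2^az).$$
We also have $(\xi_i-t)^+\le\sum_{a\ge0}\mathbf 1[\xi_i>t+a]$. Minkowski's inequality and linearity of expectation give
$$(\mathbb E\,\xi_i^z)^{1/z}\le t+\sum_{a\ge0}e^{-2^a}\le t+1,\qquad\mathbb E(\xi_i-t)^+\le2e^{-z}.\tag{6}$$

The ratio is at most $t+1$ in each of the three cases.

- If $f=\ell_q$ and $z=q$, then $\mathbb E\|L\|_q\le(\sum_iT_i^q\,\mathbb E\xi_i^q)^{1/q}\le(t+1)\|T\|_q$.
- If $f=\ell_q$ and $z=\ln(em)$, then $\|L\|_q\le\|T\|_q\max_i\xi_i$, and $\mathbb E\max_i\xi_i\le t+2me^{-z}\le t+1$.
- If $f=\mathrm{Top}_k$, then $f(L)\le tf(T)+\sum_iT_i(\xi_i-t)^+$. Since $\sum_iT_i\le\frac mkf(T)$, the last sum has expectation at most $f(T)$.

*Lower bound.* Let $h=\lfloor\Gamma(z/\ln z)\rfloor=(1-o(1))\Gamma(z)$. Release $\lfloor m/h^h\rfloor$ disjoint $h$-tournaments with unit weights. The expected number of successes is $me^{-o(z)}$, which tends to infinity because $z\le\ln(em)$. By the Chernoff bound, with probability $1-o(1)$ at least $me^{-o(z)}$ machines have load $h$.

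For $\ell_q$ we have $q\ge z$, so this gives $\|L\|_q\ge(1-o(1))h\,m^{1/q}$. For $\mathrm{Top}_k$ we have $k=me^{1-z}$, so for large $z$ at least $k$ machines have load $h$. Every $T_i$ is at most $1$, and therefore $R(f)\ge(1-o(1))h$ in both cases.

The upper bound holds for every $\epsilon$, so $R(f)=(1+o(1))\Gamma(z)$. □

## 7. Conclusion

The loss in online rounding is governed by a tail bound for each machine, and the number of machines enters only through the objective. We leave two questions open. Can the $\epsilon$ in Theorem 2.1(b) be removed while keeping the tail bound? Is one algorithm optimal up to a constant factor for all monotone norms, without symmetry?

## A. Proof of Theorem 2.5

We start with a single slot $v$. Let $y_v=\sum_jx_{v,j}$. Lemma 4.4 and Markov's inequality give $\Pr[\bar N_v>t]\le\exp(-t^{(1-\epsilon)t})$ for all large $t$. As in (6), it follows that for every $q\ge1$,
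$$(\mathbb E\bar N_v^q)^{1/q}=O(\Gamma(q)).\tag{7}$$

We also need a bound that vanishes with $y_v$. Let $Y$ be the number of level-$0$ jobs that draw $v$. By (4), $\mathbb EY\le2y_v$ and $\mathbb E\binom Y2\le2y_v^2$. A slot that receives a job has $Y\ge1$, and a promoted slot has $Y\ge2$. A slot that is not promoted has $\bar N_v\le K$. By Cauchy–Schwarz and (7),
$$\Pr[\bar N_v\ge1]\le2y_v,\qquad\mathbb E\bar N_v^q\le2y_vK^q+\big(2y_v^2\,\mathbb E\bar N_v^{2q}\big)^{1/2}\le y_v\cdot O(\Gamma(q))^q.\tag{8}$$

Now fix a machine $i$ with $X_i>0$. Call a class $s$ *low* if $\delta^{1-s}<X_i$, and *high* otherwise. Split $L_i=L^{\rm low}+L^{\rm high}$ accordingly.

*Low classes.* Give weight $\delta^{-s}$ to each nonempty slot of a low class $s$. As in Lemma 3.1, the closed slots have total weight at most $\delta X_i$. The open slots have total weight at most $2X_i/\delta$. Minkowski's inequality and (7) give
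$$\mathbb E(L^{\rm low})^q\le O(\Gamma(q))^qX_i^q.$$

*High classes.* The $x$-values in a high class $s$ sum to less than $1$, so the class uses only one slot. Write $\bar N_s$ and $y_s$ for that slot. If some high class receives a job, let $s^*$ be the highest one. Summing a geometric series gives
$$L^{\rm high}\le\sum_{s\le s^*}\delta^{-s}\bar N_s\le2\,\delta^{-s^*/2}\max_s\delta^{-s/2}\bar N_s,$$
where $s$ ranges over high classes. By Cauchy–Schwarz and (8),
$$\mathbb E(L^{\rm high})^q\le2^q\Big(\sum_s\delta^{-sq}\Pr[\bar N_s\ge1]\Big)^{1/2}\Big(\sum_s\delta^{-sq}\,\mathbb E\bar N_s^{2q}\Big)^{1/2}\le O(\Gamma(q))^q\sum_s\delta^{-sq}y_s.$$
The last sum is at most $\delta^{-q}\sum_jx_{i,j}p_{i,j}^q$. The theorem follows from $L_i^q\le2^q\big((L^{\rm low})^q+(L^{\rm high})^q\big)$. □

## B. Online Load Balancing with Prediction

We prove Corollary 2.6 using the following result.

**Theorem B.1** (Li and Xian, 2021, Corollary 2.5 and Appendix A). *For every unrelated machine instance there are vectors $\beta,w\in\{1,1+\epsilon,\dots,(1+\epsilon)^H\}^M$, with $H=O(\frac m\epsilon\log\frac m\epsilon)$, that define a fractional assignment $x^{(\beta,w)}$ whose maximum load is at most $(1+\epsilon)^5$ times the optimum makespan. The assignment of job $j$ depends only on $\beta$, $w$ and the processing times of $j$.*

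One of the five factors $1+\epsilon$ pays for their online preprocessing of the instance.

*Proof of Corollary 2.6.* Let $L^*$ be the load vector of an optimal assignment for $f$, and let $B_0=\max_iL_i^*$. For each machine $i$, let $B_i$ be the smallest number of the form $B_0(1+\epsilon)^{-a}$, with $a\ge0$ an integer, that is at least $\max\{L_i^*,\epsilon B_0/m\}$.

Let $\mathbf e$ be a unit coordinate vector. We have $f(\mathbf 1)\le mf(\mathbf e)$ and $B_0f(\mathbf e)\le f(L^*)$. So the vector $B=(B_i)_{i\in M}$ satisfies
$$f(B)\le(1+\epsilon)\Big(f(L^*)+\frac{\epsilon B_0}mf(\mathbf 1)\Big)\le(1+\epsilon)^2\,\mathrm{OPT}_f.$$

Forbid the pairs with $p_{i,j}>B_i$, and divide the remaining processing times on machine $i$ by $B_i$. The resulting instance has optimum makespan at most $1$. Take $(\beta,w)$ for this instance from Theorem B.1.

The prediction consists of $B_0$, the exponents defining $B$, and the pair $(\beta,w)$. Apart from $B_0$, it takes $O(m\log m)$ bits. Given the prediction, we compute $x^{(\beta,w)}$ online, in any arrival order. In the original processing times it has $T_i\le(1+\epsilon)^5B_i$, and hence
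$$f(T)\le(1+\epsilon)^7\,\mathrm{OPT}_f.$$
We round it with $\mathcal A_\epsilon$ and apply Theorems 2.3 and 2.4. □
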